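# Recovery with abstention, posterior correlations, and iterated logarithms in stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Below the weak recovery threshold of a sparse stochastic block model, no estimator labels the $n$ vertices better than chance. We ask what changes if the estimator may look at the graph and choose which $m$ vertices to label.

We show that labeling $\log n$ chosen vertices has the same threshold as labeling all of them. Below the threshold, a constant advantage over chance is possible if and only if $m\le\log n/\log\cdots\log n$ for some fixed number of iterated logarithms. We determine the optimal advantage up to constant factors for every $m\le n^{1-\varepsilon}$. For $m\ge\log n$ it has order $\lambda^{\log^*n}\sqrt{\log n/m}$, where $\lambda$ is the modulus of the second eigenvalue of the model. We also show that the posterior covariance matrix has operator norm of order $\lambda^{2\log^*n}\log n$.

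The results hold for all block models with positive connection rates, at every degree below the information-theoretic threshold. They rest on a formula for the posterior two-point function whose error is bounded in Frobenius norm.

## 1 Introduction

In the stochastic block model [HLL83], each vertex of a random graph carries a hidden label, and the probability of an edge depends on the labels of its endpoints. When the average degree $d$ is bounded, one can only hope to estimate the labels somewhat better than chance. This task, called *weak recovery*, has a critical degree $d_*$ [DKMZ11, MNS15, Mas14, MNS18, CKPZ18].

Mossel, Sly and Sohn [MSS24] proved that several formulations of the problem lead to the same $d_*$. Below it, the model is contiguous to the Erdős–Rényi graph, two posterior samples are nearly orthogonal, and the graph says almost nothing about two vertices fixed in advance.

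These notions of recovery all average over the vertices or over the pairs. A statistician who may abstain would instead inspect the graph and report only its most informative part. This suggests the question:

> *How many vertices can be labeled better than chance below $d_*$, if we choose them after seeing the graph?*

The equivalences in [MSS24] show that the answer is $o(n)$. A mean-square bound for a typical pair cannot bring it below $\sqrt n$, because the posterior covariance matrix has Frobenius norm at least of order $\sqrt n$. We are therefore led to a second question:

> *How large is the posterior covariance in its worst direction?*

We answer both questions up to constant factors.

### 1.1 Our results for symmetric block models

Give each vertex an independent uniform label $\sigma^\star_v\in[q]$. Join two vertices with probability $a/n$ if their labels agree and $b/n$ otherwise, where $a\ne b$ are positive. Call the graph $G^\star$, and set
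$$d=\frac{a+(q-1)b}{q},\qquad \lambda=\frac{a-b}{a+(q-1)b}.$$

An estimator sees $G^\star$, selects $m$ vertices, and labels them. Its accuracy is the fraction of these labels that are correct after the best permutation of $[q]$. Let $\mathrm{Adv}_n(m)$ be the largest possible expected accuracy minus $1/q$. Weak recovery is the case $m=n$.

Write $\log^{(r)}$ for the $r$-fold iterated logarithm, and $\log^*n$ for the least $r$ with $\log^{(r)}n\le1$. Put
$$z_r=\frac{\log n}{\log^{(r+1)}n},\qquad\text{so that}\quad z_0=1,\quad z_1=\frac{\log n}{\log\log n},\quad z_2=\frac{\log n}{\log\log\log n}.$$

**Theorem 1.1** (Special case of Theorem 2.3 and Corollary 2.4). *Let $d<d_*$ and $\varepsilon\in(0,1)$.*

1. *We have $\liminf_n\mathrm{Adv}_n(m_n)>0$ if and only if there is a fixed $r$ such that $m_n\le z_r$ for all large $n$.*
2. *Let $\lambda>0$ and fix $r\ge1$. If $z_{r-1}\ll m\le(1-\varepsilon)z_r$, then*
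$$\mathrm{Adv}_n(m)\to\Big(1-\frac1q\Big)\lambda^r.$$
3. *Uniformly in $\log n\le m\le n^{1-\varepsilon}$,*
$$\mathrm{Adv}_n(m)\asymp|\lambda|^{\log^*n}\sqrt{\frac{\log n}{m}}.$$

*If $d>d_*$, then $\limsup_n\mathrm{Adv}_n(m_n)>0$ for every sequence $m_n\le n$.*

So abstaining on all but $\log n$ vertices does not move the threshold. As $m$ grows towards $\log n$, the advantage descends an infinite staircase with one step for each iterated logarithm.

The optimal estimators are simple. The largest sphere of radius $r$ in the graph has about $z_r$ vertices. Each of them shares the label of the center with probability about $\frac1q+(1-\frac1q)\lambda^r$, so we guess that they all lie in one community. For larger $m$ we use $m/z_r$ spheres, whose contributions add like random signs. The best radius maximizes $\lambda^{2r}z_r$, and equals $\log^*n+O(1)$. The main content of the theorem is that no global computation does better.

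Let $\mathrm{Cov}_G$ be the $nq\times nq$ covariance matrix of the indicators $\mathbf 1\{\sigma^\star_v=i\}$ given $G^\star=G$.

**Theorem 1.2** (Special case of Theorem 2.5). *If $d<d_*$, there are constants $c,C>0$ such that, with high probability,*
$$c\,|\lambda|^{2\log^*n}\log n\ \le\ \|\mathrm{Cov}_{G^\star}\|_{\rm op}\ \le\ C\,|\lambda|^{2\log^*n}\log n.$$

Theorem 2.5 also describes individual pairs. After a bounded number of vertices is set aside, the posterior law of *every* remaining pair is determined, to any fixed precision, by its graph distance.

### 1.2 Proof techniques

A posterior expectation is a ratio $L^f/L$, where $L$ is the likelihood ratio against the Erdős–Rényi graph. In [MSS24], $L$ is truncated to graphs whose posterior samples are nearly orthogonal. The resulting error is $o(1)$, which is too large for controlling all pairs at once.

Our first step makes this error exponentially small. Suppose the posterior put mass $e^{-o(n)}$ on labelings that predict the edges of a second, very sparse, block model with the same labels. Using those edges as a validation set would give a test at a slightly larger degree, contradicting contiguity. As a result, we can replace both $L^f$ and $L$ by their projections of degree $(\log n)^2$.

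The second step divides one polynomial by the other. The cycles cancel, and a sum over centered self-avoiding paths remains.

The third step bounds the norm of this path matrix by the trace method. The usual encoding of walks loses powers of $\log n$, which would hide the answer. We instead sum over the tree parts of the walks by comparison with a Galton–Watson forest. The moment generating function of its $r$th generation is a tower of $r$ exponentials, which is the source of $\log^*n$.

### 1.3 Further related work

**Non-reconstruction.** Asymptotic independence of a fixed pair was proved in [MNS15] for $q=2$, in [BMNN16] in a second moment regime, and in [MSS24] up to $d_*$. Disassortative models were treated in [CKPZ18, CEJKK18], where truncation by the overlap also appears. Classification with a reject option goes back to Chow [Cho70]. We know of no earlier analysis of it below $d_*$, even for $q=2$.

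**Covariance matrices.** The closest results concern the Sherrington–Kirkpatrick model at high temperature, where the covariance has bounded norm [EG24, BSXY24]. The reduction of a two-point function to self-avoiding paths is taken from [BSXY24], which builds on [ALR87]. Exponential overlap bounds for the spiked Wigner model appear in [EKJ20]. For two sparse communities, [LMRW24] prove nearly linear mixing of Glauber dynamics when $d\lambda^2$ is below a small constant. We borrow from Hirst [Hir21] the observation that contiguity forces Lipschitz statistics to have close means.

**Paths and large neighborhoods.** Self-avoiding path statistics were used for recovery in [Mas14, MNS18, HS17], and Massoulié [Mas14] bounded their matrices by the trace method. Frieze and Raut [FR24] showed that, for fixed $r$, the largest ball of radius $r$ in a sparse Erdős–Rényi graph has $(1+o(1))z_r$ vertices. We need estimates that are uniform in $r$, and prove them in Appendix A.

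## 2 Main results in the general case

### 2.1 Block models and partial labelings

Let $\pi$ be a positive probability vector on $[q]$. Let $M$ be a symmetric $q\times q$ matrix with positive entries, not all equal to $1$, such that $\sum_jM(i,j)\pi_j=1$ for every $i$. This says that all communities have the same expected degree; otherwise $d_*=0$.

The labels $(\sigma^\star_v)_{v\in[n]}$ are i.i.d. with law $\pi$. Given the labels, each pair $uv$ is an edge of $G^\star$ independently with probability $dM(\sigma^\star_u,\sigma^\star_v)/n$. We write $P$ for this model and $Q$ for the law of $G(n,d/n)$. The posterior given $G^\star=G$ is $\mu_G$, with expectation $\langle\cdot\rangle$.

Put $W(i,j)=M(i,j)-1$ and diagonalize it:
$$W(i,j)=\sum_{a=1}^{q-1}\lambda_a\phi_a(i)\phi_a(j),$$
where $1,\phi_1,\dots,\phi_{q-1}$ is an orthonormal basis of $L^2(\pi)$. The $\lambda_a$ are the nontrivial eigenvalues of the stochastic matrix $B=M\,\mathrm{diag}(\pi)$. From now on $\lambda:=|\lambda_1|=\max_a|\lambda_a|\in(0,1)$. With $\phi=(\phi_1,\dots,\phi_{q-1})$,
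$$\mathbf 1\{i=j\}/\pi_i=1+\phi(i)\cdot\phi(j).\tag{2.1}$$

**Definition 2.1.** A *partial labeling of size $m$* is a set $S$ of $m$ vertices together with a map $\hat\sigma:S\to[q]$. Its accuracy is
$$\mathrm{Acc}=\max_{\omega}\frac1{qm}\sum_{v\in S}\frac{\mathbf 1\{\sigma^\star_v=\omega(\hat\sigma_v)\}}{\pi_{\sigma^\star_v}},$$
where $\omega$ ranges over the permutations of $[q]$. Let $\mathrm{Adv}_n(m)$ be the maximum of $\mathbb E\,\mathrm{Acc}-1/q$ over partial labelings of size $m$ computed from $G^\star$, possibly with randomization.

The weak recovery threshold is $d_*=\inf\{d:\limsup_n\mathrm{Adv}_n(n)>0\}$. This agrees with the definition in [MSS24], by Lemma 4.4 there. Restricting a partial labeling to a uniformly random subset shows that $\mathrm{Adv}_n(m)$ is non-increasing in $m$.

The following is the only result on block models that we take from the literature.

**Fact 2.2** ([AS18] and [MSS24, Theorem 2.13]). *If $d<d_*$, then $d\lambda^2<1$, and the law of $G^\star$ is mutually contiguous with $Q$.*

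### 2.2 The optimal advantage

Define
$$\Lambda_n=\lambda^{2\log^*n}\log n,\qquad \Phi_n(m)=\max_r\ \lambda^r\min\big\{1,\sqrt{z_r/m}\big\},$$
where the maximum is over $r\ge0$ with $\log^{(r+1)}n\ge1$. For $m\ge\log n$ we have $\Phi_n(m)\asymp\sqrt{\Lambda_n/m}$; see (3.1).

Let $Y_S=\sum_{v\in S}\phi(\sigma_v)$. Then $|Y_S|^2/|S|^2$ is the $\chi^2$-divergence from $\pi$ of the empirical law of the labels in $S$.

**Theorem 2.3.** *Let $d<d_*$ and $\varepsilon\in(0,1)$.*

1. *Uniformly in $1\le m\le n^{1-\varepsilon}$, we have $\mathrm{Adv}_n(m)\asymp\Phi_n(m)$. For all $m\le n$, we have $\mathrm{Adv}_n(m)\le C\sqrt{\Lambda_n/m}$.*
2. *Fix $r\ge1$ and let $z_{r-1}\ll m\le(1-\varepsilon)z_r$. Then, in probability,*
$$\max_{|S|=m}\frac{\langle|Y_S|^2\rangle}{m^2}\ \to\ \alpha_{2r}:=\sum_a\lambda_a^{2r}.$$
*In the symmetric model with $a>b$, moreover, $\mathrm{Adv}_n(m)\to(1-1/q)\lambda^r$.*

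**Corollary 2.4.** *Part 1 and the final sentence of Theorem 1.1 hold for every $(\pi,M)$.*

We do not treat $d=d_*$. For $m=n^{1-o(1)}$, our upper bound exceeds the trivial lower bound $c/\sqrt m$ by a factor $o(\sqrt{\log n})$, and we leave this gap open.

### 2.3 Posterior correlations

**Theorem 2.5.** *Let $d<d_*$.*

1. *With high probability, $c\Lambda_n\le\|\mathrm{Cov}_{G^\star}\|_{\rm op}\le C\Lambda_n$.*
2. *For each $\delta>0$ there is a vertex set $U(G^\star)$, whose size is bounded in probability, such that for all $u,v\notin U$ and $i,j\in[q]$,*
$$\big|\mu_{G^\star}(\sigma_u=i,\sigma_v=j)-\pi_iB^{\mathrm{dist}(u,v)}(i,j)\big|\le\delta.$$
*Here $B^\infty(i,j)=\pi_j$.*

Both theorems follow from an explicit formula. Let $A$ be the adjacency matrix, and set $p=d/n$ and $\varrho=p/(1-p)$. For a pair $e$ and a set of pairs $H$, put
$$\chi_e=\frac{A_e-p}{1-p}\in\{1,-\varrho\},\qquad\chi_H=\prod_{e\in H}\chi_e.$$
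Paths are always self-avoiding. Let $N_\ell(u,v)$ be the sum of $\chi_\gamma$ over all paths $\gamma$ of length $\ell$ from $u$ to $v$ in the complete graph, so that $N_0=I$. Define
$$\Gamma(x)=\sum_{\ell=0}^Dx^\ell N_\ell,\qquad D=\lfloor(\log n)^2\rfloor.$$
The posterior one-point and two-point functions are
$$\mathsf h_{u,a}=\langle\phi_a(\sigma_u)\rangle,\qquad\mathsf C^{ab}_{uv}=\langle\phi_a(\sigma_u)\phi_b(\sigma_v)\rangle.$$

**Theorem 2.6.** *If $d<d_*$, then $\mathbb E_P\,\Xi=O(1)$, where*
$$\Xi:=|\mathsf h|+\sum_{a,b}\big\|\mathsf C^{ab}-\delta_{ab}\Gamma(\lambda_a)\big\|_{\rm F}.$$

## 3 Proofs

In this section we derive Theorems 2.3 and 2.5 from Theorem 2.6 and three estimates on random graphs. Theorem 2.6 is proved in Sections 4 and 5.

**Notation.** Throughout, $d<d_*$ and $n$ is large. The constants $c,C$ depend only on the model and on fixed parameters such as $\varepsilon$. We write $|\cdot|$ for the Euclidean norm of a vector, and set $\ell_0=\lfloor(\log\log n)^2\rfloor$. Using Fact 2.2, fix
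$$\bar\lambda\in(\lambda,1),\qquad\bar d>d_1>\max(d,1),\qquad\text{with }\bar d\bar\lambda^2<1.$$

Let $t_r=\log^{(r+1)}n$, so that $z_r=t_0/t_r$. Let $T$ be a large constant, and let $r_*$ be the largest $r$ with $t_r\ge T$. Then $t_{r_*}<e^T$, and
$$r_*=\log^*n-O(1),\qquad z_{r_*}\asymp\log n,\qquad z_{j+1}\ge16\lambda^{-2}z_j\quad(j<r_*).\tag{3.1}$$
Restricting the maximum in $\Phi_n$ to $r\le r_*$ changes it by a bounded factor. Put $\bar z_j=z_j$ for $j\le r_*$, and $\bar z_j=\bar d^{\,j-r_*}z_{r_*}$ for $j>r_*$.

### 3.1 Reduction to short paths

The first estimate is proved in Section 6, and the other two in Appendix A.

**Proposition 3.1.** *Let $x\in\{\lambda,\bar\lambda\}$, and let $c_0,\dots,c_D$ be deterministic reals with $|c_\ell|\le x^\ell$. With $Q$-probability at least $1-n^{-10}$,*
$$\Big\|\sum_{\ell\le D}c_\ell N_\ell\Big\|_{\rm op}\le Cx^{2r_*}\log n.$$

**Lemma 3.2.** *With $Q$-probability $1-n^{-1+o(1)}$, the following hold.*

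* (a) *For every $j$, every ball of radius $j$ has at most $C\bar z_j$ vertices.*
* (b) *Any two vertices are joined by at most two paths of length at most $\ell_0$.*
* (c) *For every set $S$ of size $m\le n^{1-\varepsilon}$ and every $\ell\le\ell_0$, the number of paths of length $\ell$ with both ends in $S$ is at most $Cm\sum_{j=0}^\ell\min\{m,\bar z_{j\wedge(\ell-j)}\}$.*

**Lemma 3.3.** *Let $0<x<y<1$, let $T$ be large enough, and let $r=r_n\in[1,r_*]$. With high probability under $P$, there are at least $n^{1-y}$ vertices, called centers, at mutual distances greater than $3\ell_0$, with the following properties. Each center has at least $xz_r$ vertices at distance $r$. No vertex is joined to a center by two paths of length at most $\ell_0$.*

Proposition 4.3 below and the Cauchy–Schwarz inequality give, for every set $\mathcal A$ of graphs,
$$P(\mathcal A)\le C\,Q(\mathcal A)^{1/2}+Ce^{-cn}.\tag{3.2}$$

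Let $\mathcal E$ be the event that the conclusions of Lemma 3.2 hold and that, for every $a$,
$$\|\Gamma(\lambda_a)\|_{\rm op}\le C\Lambda_n,\qquad\Big\|\sum_{\ell_0<\ell\le D}\lambda_a^\ell N_\ell\Big\|_{\rm op}\le C(\lambda/\bar\lambda)^{\ell_0}\log n=o(1).\tag{3.3}$$
The two bounds are Proposition 3.1 with $x=\lambda$ and $x=\bar\lambda$. By (3.2), $P(\mathcal E^c)\le n^{-1/2+o(1)}$.

Let $\Gamma^{\rm loc}(x)_{uv}$ be the sum of $x^{|\gamma|}$ over the paths $\gamma$ *in the observed graph* from $u$ to $v$ with length at most $\ell_0$. For any path $\gamma$ in the complete graph,
$$|\chi_\gamma-\mathbf 1\{\gamma\subset G\}|\le\prod_{e\in\gamma}(A_e+\varrho)-\prod_{e\in\gamma}A_e.$$
On $\mathcal E$ all degrees are at most $\log n$. Let $J$ be the all-ones matrix. For $\ell\le\ell_0$, the difference between $N_\ell(u,v)$ and the number of paths of length $\ell$ from $u$ to $v$ is therefore at most
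$$\big((A+\varrho J)^\ell-A^\ell\big)_{uv}\le\ell\varrho(\log n+n\varrho)^{\ell-1}\le n^{-1+o(1)}.$$
Consequently, on $\mathcal E$,
$$\mathsf C^{ab}=\delta_{ab}\Gamma^{\rm loc}(\lambda_a)+E_1+E_2+E_3,\tag{3.4}$$
where $\|E_1\|_{\rm F}\le\Xi$, $\|E_2\|_{\rm op}=o(1)$, and all entries of $E_3$ are at most $n^{-1+o(1)}$ in absolute value. In particular, if $\xi$ and $\xi'$ each have at most $n^{1-\varepsilon}$ nonzero entries, then
$$\big|\xi^{\mathsf T}\big(\mathsf C^{aa}-\Gamma^{\rm loc}(\lambda_a)\big)\xi'\big|\le(\Xi+1)|\xi||\xi'|.\tag{3.5}$$

### 3.2 Proof of Theorem 2.5

*Part 1.* By (2.1), the norm of $\mathrm{Cov}_G$ is comparable to that of the block matrix $(\mathsf C^{ab})_{a,b}-\mathsf h\mathsf h^{\mathsf T}$. Since $\Xi$ is bounded in probability and $\Lambda_n\to\infty$, the upper bound follows from (3.3).

For the lower bound, apply Lemma 3.3 with $r=r_*$. Take a center $w$ and a set $S$ of $s\asymp\log n$ vertices at distance $r$ from it. By (3.5), with high probability,
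$$\Big|\Big\langle\phi_1(\sigma_w)\sum_{v\in S}\phi_1(\sigma_v)\Big\rangle\Big|\ge\lambda^rs-(\Xi+1)\sqrt s\ge\lambda^rs/2.$$
Cauchy–Schwarz gives $\mathbf 1_S^{\mathsf T}\mathsf C^{11}\mathbf 1_S\ge c\lambda^{2r}s^2$. Hence $\|\mathsf C^{11}\|_{\rm op}\ge c\Lambda_n$, and subtracting $\mathsf h\mathsf h^{\mathsf T}$ changes the norm by at most $\Xi^2$.

*Part 2.* Fix $\delta'>0$ and an integer $R$. Let $U$ consist of:

* the vertices $u$ with $|\mathsf h_{u,a}|>\delta'$ for some $a$;
* the row and column indices of all entries of the matrices $E_1$ that exceed $\delta'$ in absolute value;
* the vertices within distance $R$ of a cycle of length at most $2R$.

The first two sets have size at most $C\Xi^2/\delta'^2$. The third has bounded expected size.

For $u,v\notin U$, at most one path of length at most $R$ joins $u$ to $v$. With Lemma 3.2(b), this gives $|\Gamma^{\rm loc}(\lambda_a)_{uv}-\lambda_a^{\mathrm{dist}(u,v)}|\le3\lambda^R$. By (3.4), on $\mathcal E$,
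$$\big|\mathsf C^{ab}_{uv}-\delta_{ab}\lambda_a^{\mathrm{dist}(u,v)}\big|\le\delta'+3\lambda^R+o(1).\tag{3.6}$$
Now use (2.1) and the identity $B^\ell(i,j)=\pi_j(1+\sum_a\lambda_a^\ell\phi_a(i)\phi_a(j))$, and take $\delta'$ small and $R$ large. Off $\mathcal E$, take $U=[n]$. ∎

### 3.3 Proof of Theorem 2.3 and Corollary 2.4

Let $S_1,\dots,S_q$ be the label classes of a partial labeling. By (2.1),
$$\mathrm{Acc}-\frac1q=\frac1{qm}\max_\omega\sum_jY_{S_j}\cdot\phi(\omega(j))\le\frac{\max_i|\phi(i)|}{qm}\sum_j|Y_{S_j}|.\tag{3.7}$$
Also $\langle|Y_{S_j}|^2\rangle=\sum_a\mathbf 1_{S_j}^{\mathsf T}\mathsf C^{aa}\mathbf 1_{S_j}$.

*Upper bounds in part 1.* The first bound in (3.3) fails with $P$-probability $O(n^{-5})$. When it holds, $\langle|Y_{S_j}|^2\rangle\le Cm(\Lambda_n+\Xi)$. This proves $\mathrm{Adv}_n(m)\le C\sqrt{\Lambda_n/m}$.

Now let $m\le n^{1-\varepsilon}$. On $\mathcal E$, (3.5) and Lemma 3.2(c) give
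$$\langle|Y_{S_j}|^2\rangle\le Cm(\Xi+1)+Cm\sum_{i\ge0}\lambda^{2i}\min\{m,\bar z_i\}.$$
Let $i_0$ be the largest $i\le r_*$ with $z_i\le m$. By (3.1), the terms with $i\le i_0$ add up to at most $2\lambda^{2i_0}z_{i_0}$. If $i_0<r_*$, the others add up to at most $Cm\lambda^{2(i_0+1)}$. If $i_0=r_*$, they add up to at most $C\lambda^{2r_*}z_{r_*}$, because $\bar d\lambda^2<1$.

In both cases the series is at most $Cm\Phi_n(m)^2$. Since $\Phi_n(m)\ge m^{-1/2}\ge P(\mathcal E^c)$, (3.7) and Theorem 2.6 give $\mathrm{Adv}_n(m)\le C\Phi_n(m)$.

*Lower bound in part 1.* We give all vertices of $S$ the same label. The function $i\mapsto Y_S\cdot\phi(i)$ has mean zero and norm $|Y_S|$ in $L^2(\pi)$. Its maximum is thus at least $c|Y_S|$, and
$$\mathrm{Acc}-1/q\ge c|Y_S|/|S|.$$
A set fixed in advance has $\mathbb E|Y_S|\ge c\sqrt m$. So $\mathrm{Adv}_n(m)\ge c/\sqrt m$, which is the term $r=0$ of $\Phi_n$.

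Let $1\le r\le r_*$, and apply Lemma 3.3 with $x=\varepsilon/4$ and $y=\varepsilon/2$. Put $s=\min\{m,\lfloor xz_r\rfloor\}$ and $N=\lceil m/s\rceil$. It suffices to prove $\mathrm{Adv}_n(m)\ge c\lambda^r\sqrt{s/m}$. Choose $C_0$ with $P(\Xi+1\le C_0)\ge3/4$. We may assume $\lambda^r\sqrt s\ge4C_0$, since otherwise the case $r=0$ gives the claim.

With probability at least $1/2$, the centers exist, $\mathcal E$ holds, and $\Xi+1\le C_0$. Take $2N$ centers $w_1,w_1',\dots,w_N,w_N'$. Let $V_i$ and $V_i'$ be sets of $s$ vertices at distance $r$ from $w_i$ and $w_i'$ respectively. Let $y_i$ be the first coordinate of $Y_{V_i}-Y_{V_i'}$. By (3.5),
$$|\langle\phi_1(\sigma_{w_i})y_i\rangle|\ge\lambda^rs-C_0\sqrt{2s}\ge\lambda^rs/2,$$
so $\langle|y_i|\rangle\ge c\lambda^rs$.

Form $S$ by choosing $V_i$ or $V_i'$ according to independent fair signs $\epsilon_i$. The union of the rejected sets has the same law as $S$. By the triangle and Khintchine inequalities,
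$$2\,\mathbb E_\epsilon|Y_S|\ge\mathbb E_\epsilon\Big|\sum_i\epsilon_iy_i\Big|\ge\frac1{\sqrt{2N}}\sum_i|y_i|.$$
Hence $\mathrm{Adv}_n(m)\ge\mathrm{Adv}_n(Ns)\ge c\lambda^r/\sqrt N$. Since $N\le2m/s$, this is the claim.

*Part 2.* By Lemma 3.2(c), every set of size $m$ contains only $O(mz_{r-1})=o(m^2)$ pairs at distance less than $2r$. For $\ell\ge2r$ we have $\sum_a\lambda_a^\ell\le\alpha_{2r}$. Since $m\to\infty$, (3.6) gives, uniformly over sets $S'$ of size at most $m$,
$$\langle|Y_{S'}|^2\rangle\le\alpha_{2r}|S'|^2+o_P(m^2).\tag{3.8}$$

Lemma 3.3 with $x=1-\varepsilon$ provides a set $S$ of $m$ vertices at distance $r$ from a center $w$. All but $o(m^2)$ of its pairs are at distance exactly $2r$. So (3.8) is an equality for $S$, which proves the first claim.

In the symmetric model, $|\phi(i)|^2=q-1$ and $\alpha_{2r}=(q-1)\lambda^{2r}$. Thus (3.7) and (3.8) give $\mathrm{Adv}_n(m)\le(1-1/q)\lambda^r+o(1)$. Conversely, the constant labeling of $S$ has accuracy at least $\frac1m\sum_{v\in S}\mathbf 1\{\sigma_v=\sigma_w\}$. When $a>b$, (2.1) and (3.5) show that the posterior mean of this quantity is
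$$\frac1q+\Big(1-\frac1q\Big)\lambda^r+O\Big(\frac{\Xi+1}{\sqrt m}\Big).\qquad∎$$

*Proof of Corollary 2.4.* The claim for $d>d_*$ follows from monotonicity in $m$. Let $d<d_*$. If $m_n\le z_r$, then $\Phi_n(m_n)\ge\lambda^r$.

Conversely, suppose that $\liminf\mathrm{Adv}_n(m_n)>0$. Then $\Phi_n(m_n')\ge c$ for $m_n'=m_n\wedge\lfloor\sqrt n\rfloor$. This forces $m_n'\le Cz_{r_0}$ for some fixed $r_0$, and so $m_n\le z_{r_0+1}$ for large $n$. ∎

## 4 Exponential bounds below the weak recovery threshold

For a pair $e=uv$, write $W(\sigma_e)=W(\sigma_u,\sigma_v)$. Given the labels $\sigma$, the density of $G^\star$ with respect to $Q$ is
$$L_\sigma=\prod_e\big(1+W(\sigma_e)\chi_e\big).$$
Let $\mathbb E_\pi$ denote expectation over independent labelings $\sigma,\tau\sim\pi^{\otimes n}$, and put $L=\mathbb E_\pi L_\sigma$.

The overlap of two labelings is the vector $R$ with coordinates $R_{ab}=\frac1n\sum_v\phi_a(\sigma_v)\phi_b(\tau_v)$. Under $\mathbb E_\pi$, it is an average of bounded i.i.d. centered vectors with identity covariance. Define
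$$\mathcal W(\sigma,\tau)=\frac1{n^2}\sum_{u,v}W(\sigma_u,\sigma_v)W(\tau_u,\tau_v)=\sum_{a,b}\lambda_a\lambda_bR_{ab}^2.$$
Uniformly for $\zeta$ in a bounded subset of $\mathbb C$,
$$K_\zeta:=\prod_e\big(1+\zeta\varrho W(\sigma_e)W(\tau_e)\big)=\exp\Big(\frac{\zeta dn}2\mathcal W+O(1)\Big).\tag{4.1}$$
Note that $K_1=\mathbb E_Q[L_\sigma L_\tau]$.

### 4.1 Large overlaps are exponentially rare

**Lemma 4.1.** *Consider one or two sparse block models, conditionally independent given common labels. Let $f$ be a function of the graphs that changes by $O(1)$ when one edge is added or removed. Then $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-ct^2/n}$ for $0\le t\le n$.*

*Proof.* Given the labels, expose the pairs one at a time. The martingale increments have the form $(A_e-p_e)h_e$, with $p_e=O(1/n)$ and $h_e$ bounded and predictable. So the conditional log-moment generating function of $f-\mathbb E[f\mid\sigma^\star]$ is at most $Cn\theta^2$ for $|\theta|\le c$.

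Changing one label changes $\mathbb E[f\mid\sigma^\star]$ by $O(1)$. The bounded differences inequality gives the same estimate for $\mathbb E[f\mid\sigma^\star]-\mathbb Ef$. A Chernoff bound finishes the proof. ∎

**Proposition 4.2.** *For each $\varepsilon_0>0$, we have $\mathbb E_P\,\mu_{G^\star}^{\otimes2}(|R|>\varepsilon_0)\le Ce^{-cn}$.*

*Proof.* Let $\tau\sim\mu_{G^\star}$. Given $G^\star$, the pair $(\sigma^\star,\tau)$ has law $\mu_{G^\star}^{\otimes2}$. We first show that, for each $\delta>0$,
$$\mathbb P\big(\mathcal W(\sigma^\star,\tau)>\delta\big)\le Ce^{-cn}.\tag{4.2}$$

Fix $d'\in(d,d_*)$. Let $G'$ be a block model of degree $d'-d$ with the same labels, conditionally independent of $G^\star$. Let $\chi'_e$ be its edge variables, defined with $(d'-d)/n$ in place of $p$. For a small $\theta>0$, put
$$X_\tau(G')=\sum_e\log\big(1+\theta W(\tau_e)\chi'_e\big),\qquad\Theta(G,G')=\log\sum_\tau\mu_G(\tau)e^{X_\tau(G')}.$$
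Since $M$ is positive, changing one edge of either graph changes $\Theta$ by $O(1)$. For independent Erdős–Rényi graphs of degrees $d$ and $d'-d$, we have $\mathbb Ee^\Theta=1$, and hence $\mathbb E\Theta\le0$.

We transfer this bound to the planted pair. Given a graph $H$, color each edge red with probability $d/d'$ and blue otherwise. Let $\bar\Theta(H)$ be the mean of $\Theta(\text{red},\text{blue})$. By Lemma 4.1, $\bar\Theta$ is within $n^{2/3}$ of its mean with high probability, under both the block model and the Erdős–Rényi graph of degree $d'$. These two models are contiguous, so the two means differ by at most $2n^{2/3}$.

In either model, given the labels, the red and blue indicators of a pair are within $O(n^{-2})$ in total variation of being independent. Making them independent thus changes $\mathbb E\Theta$ by $O(1)$. It follows that $\mathbb E\Theta(G^\star,G')\le o(n)$. By Lemma 4.1, for each fixed $\kappa>0$,
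$$\mathbb P\big(\Theta(G^\star,G')\ge2\kappa n\big)\le Ce^{-cn}.\tag{4.3}$$

On the other hand, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives, for each fixed $\tau$,
$$\mathbb E[X_\tau(G')\mid\sigma^\star]\ge\tfrac12\theta(d'-d)n\,\mathcal W(\sigma^\star,\tau)-C\theta^2n-C.$$
Choose $\theta$ and then $\kappa$ so that this is at least $4\kappa n$ on the set $\mathcal A=\{\tau:\mathcal W(\sigma^\star,\tau)>\delta\}$. If $\mathcal A$ is nonempty, Jensen's inequality gives
$$\Theta(G^\star,G')\ge\log\mu_{G^\star}(\mathcal A)+\sum_\tau\mu_{G^\star}(\tau\mid\mathcal A)X_\tau(G').$$
Given $(\sigma^\star,G^\star)$, the last term is a sum of independent contributions from the pairs $e$. Its mean is at least $4\kappa n$ and its variance is $O(n)$. So it exceeds $3\kappa n$ with conditional probability at least $1/2$. Comparing with (4.3), we get $\mathbb P(\mu_{G^\star}(\mathcal A)\ge e^{-\kappa n})\le Ce^{-cn}$, which proves (4.2).

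It remains to treat large overlaps with small $\mathcal W$. The triple $(G^\star,\sigma^\star,\tau)$ has density $L_\sigma L_\tau/L$ with respect to $Q\otimes\pi^{\otimes n}\otimes\pi^{\otimes n}$. Also $P(L<e^{-\delta n})\le e^{-\delta n}$. By (4.1) and Hoeffding's inequality,
$$\begin{aligned}\mathbb P(|R|>\varepsilon_0,\ \mathcal W\le\delta)&\le e^{-\delta n}+e^{\delta n}\,\mathbb E_\pi\big[K_1\mathbf 1\{|R|>\varepsilon_0,\ \mathcal W\le\delta\}\big]\\&\le e^{-\delta n}+Ce^{(1+d/2)\delta n-c'\varepsilon_0^2n},\end{aligned}$$
where $c'$ does not depend on $\delta$. Take $\delta$ small. ∎

### 4.2 Approximation by polynomials

For a function $f$ of the labels, put $L^f=\mathbb E_\pi[f(\sigma)L_\sigma]$, so that $\langle f\rangle=L^f/L$. Expanding the product gives
$$L^f=\sum_Ht_f(H)\chi_H,\qquad t_f(H)=\mathbb E_\pi\Big[f(\sigma)\prod_{e\in H}W(\sigma_e)\Big].$$
Under $Q$ the $\chi_H$ are orthogonal, with $\mathbb E_Q\chi_H^2=\varrho^{e(H)}$, where $e(H)$ is the number of edges of $H$. Let $L^f_{\le D}$ be the part of the sum with $e(H)\le D$. We write $\|\cdot\|_2$ for the norm in $L^2(Q)$.

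**Proposition 4.3.** *There is a set $\Omega$ of graphs with $P(\Omega^c)\le Ce^{-cn}$ and $\|L\mathbf 1_\Omega\|_2\le C$, such that for every $f$,*
$$\|L^f\mathbf 1_\Omega-L^f_{\le D}\|_2\le n^{-10}\|f\|_\infty.$$

*Proof.* Fix $\rho>1$ and $\rho'$ with $\rho d\lambda^2<\rho'<1$. Bernstein's inequality, applied along a finite net of directions, gives $\varepsilon_0>0$ such that
$$\mathbb P_\pi(|R|\ge t)\le Ce^{-\rho'nt^2/2}\qquad(0\le t\le\varepsilon_0).$$
Since $|\mathcal W|\le\lambda^2|R|^2$, (4.1) implies
$$\sup_{|\zeta|\le\rho}\mathbb E_\pi\big[|K_\zeta|\mathbf 1\{|R|\le\varepsilon_0\}\big]\le C.\tag{4.4}$$
Let $\Omega=\{G:\mu_G^{\otimes2}(|R|>\varepsilon_0)\le e^{-cn}\}$. For small $c$, Proposition 4.2 and Markov's inequality give $P(\Omega^c)\le Ce^{-cn}$.

By linearity, it suffices to prove a superpolynomially small bound when $0\le f\le1$. Write
$$\mathbb E_\pi\big[f(\sigma)f(\tau)K_\zeta\mathbf 1\{|R|\le\varepsilon_0\}\big]=\sum_j\psi_j\zeta^j.$$
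By (4.4) and Cauchy's estimate, $|\psi_j|\le C\rho^{-j}$. Split $(L^f)^2=\mathbb E_\pi[f(\sigma)f(\tau)L_\sigma L_\tau]$ according to whether $|R|\le\varepsilon_0$. The definition of $\Omega$ gives
$$\|L^f\mathbf 1_\Omega\|_2^2\le\sum_j\psi_j+e^{-cn}\|L\mathbf 1_\Omega\|_2^2.$$
Taking $f=1$ shows that $\|L\mathbf 1_\Omega\|_2\le C$.

Without the indicator, $\psi_j$ would equal $\sum_{e(H)=j}t_f(H)^2\varrho^j$. The coefficient of $\zeta^j$ in $K_\zeta$ is at most $(Cn)^j$ in absolute value, and $\mathbb P_\pi(|R|>\varepsilon_0)\le Ce^{-cn}$. Since $n^D=e^{o(n)}$, it follows that
$$\sum_{j\le D}\psi_j=\|L^f_{\le D}\|_2^2+O(e^{-cn}).$$
Finally $\|L^f_{\le D}\|_\infty\le e^{o(n)}$ and $0\le L^f\le L$. Therefore
$$\begin{aligned}\|L^f\mathbf 1_\Omega-L^f_{\le D}\|_2^2&=\|L^f\mathbf 1_\Omega\|_2^2-\|L^f_{\le D}\|_2^2+2\,\mathbb E_Q\big[L^fL^f_{\le D}\mathbf 1_{\Omega^c}\big]\\&\le C\rho^{-D}+Ce^{-cn}.\qquad∎\end{aligned}$$

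## 5 Expansion of the posterior in paths

In this section we prove Theorem 2.6. Let $c(F)$ denote the dimension of the cycle space of a graph $F$. We use repeatedly that
$$\mathbb E_Q\chi_e=0,\qquad0\le\mathbb E_Q\chi_e^j\le\varrho\quad(j\ge2).\tag{5.1}$$

### 5.1 Counting graphs with few leaves

**Lemma 5.1.** *Let $j\ge1$. Consider tuples $(F,u_1,\dots,u_j)$ in which $F$ is a connected subgraph of the complete graph with $s$ edges and $c(F)=g$, and the $u_i$ are vertices of $F$ that include all its leaves. There are at most $n^{s-g+1}(s+1)^{2j+4g}$ such tuples.*

*Proof.* Choose a spanning tree. List $u_1,\dots,u_j$, followed by the endpoints of the $g$ remaining edges in pairs. The list contains every leaf of the tree. So we can rebuild the tree by joining each listed vertex in turn to the part already built, by a possibly empty path. Each step has at most $(s+1)^2$ choices of attachment point and length. Each of the $s-g+1$ vertices has at most $n$ possible names. ∎

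For a vertex set $U$ with $|U|\le2$, call an edge set $F$ *$U$-admissible* if it touches every vertex of $U$ and has no leaves outside $U$.

**Lemma 5.2.** *Fix $\vartheta\in(0,1)$ and $\beta\ge1$. Give each $U$-admissible $F$ with at most $4D$ edges the weight $(\vartheta/n)^{e(F)}\beta^{c(F)}$. Then:*

* *the total weight is $O(1)$;*
* *the graphs in which every component has a cycle have total weight $O(n^{-|U|})$;*
* *the graphs with more than $D$ edges have total weight $O(n^{-2})$.*

*Proof.* The weight is multiplicative over components, and $\beta(4D+1)^4=o(n)$. By Lemma 5.1, the connected graphs without leaves have total weight at most
$$\sum_{s\le4D}\sum_{g\ge1}\vartheta^s(s+1)^{2+4g}\beta^gn^{1-g}=O(1).$$
The components that avoid $U$ contribute at most the exponential of this sum.

By Lemma 5.1 and symmetry, a component containing $j\ge1$ prescribed vertices of $U$ has total weight $O(n^{1-j})$. If it must contain a cycle, the total is $O(n^{-j})$. This proves the first two claims. For the third, apply the first with some $\vartheta'\in(\vartheta,1)$, which gains a factor $(\vartheta/\vartheta')^D$. ∎

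Cut a $U$-admissible graph $F$ at the vertices of $U$ and at the vertices of degree at least $3$. This divides its edges into paths and cycles, which we call *chains*. Counting degrees shows that there are at most $3c(F)+4$ chains. A subgraph of $F$ with no leaves outside $U$ is a union of chains, so there are at most $2^{3c(F)+4}$ such subgraphs.

Let $f=\prod_{u\in U}\phi_{a_u}(\sigma_u)$. The $\phi_a$ and the rows of $W$ have mean zero, so $t_f(H)=0$ unless $H$ is $U$-admissible. Integrating out the interior of a chain of length $\ell$ gives the kernel $\sum_a\lambda_a^\ell\phi_a\otimes\phi_a$, whose entries are $O(\lambda^\ell)$. Hence
$$|t_f(H)|\le C^{c(H)+1}\lambda^{e(H)}.\tag{5.2}$$

### 5.2 Proof of Theorem 2.6

Fix $\vartheta\in(d\lambda^2,1)$, so that $\varrho\lambda^2\le\vartheta/n$. We always have $\Xi\le n^{O(D)}$, so $\Omega^c$ contributes $o(1)$ to $\mathbb E_P\Xi$.

*One-point functions.* Let $f=\phi_a(\sigma_u)$. Every component of a $\{u\}$-admissible graph has a cycle. By (5.2) and Lemma 5.2, $\|L^f_{\le D}\|_2^2=O(1/n)$. Summing over $u$ and $a$, Proposition 4.3 gives
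$$\mathbb E_P[\mathbf 1_\Omega|\mathsf h|]=\mathbb E_Q[\mathbf 1_\Omega L|\mathsf h|]=O(1).$$
The function $\phi_a\phi_b-\delta_{ab}$ is a linear combination of $\phi_1,\dots,\phi_{q-1}$. So this bound also controls the diagonal of $\mathsf C^{ab}-\delta_{ab}\Gamma(\lambda_a)$.

*Two-point functions.* Let $u\ne v$, $U=\{u,v\}$ and $f=\phi_a(\sigma_u)\phi_b(\sigma_v)$. Consider
$$\mathcal R_{uv}=L^f_{\le D}-\delta_{ab}\Gamma(\lambda_a)_{uv}L_{\le D}.$$
If a path $\gamma$ from $u$ to $v$ is vertex-disjoint from a leafless graph $H$, then $t_f(\gamma\cup H)=\delta_{ab}\lambda_a^{e(\gamma)}t_1(H)$. These terms cancel in $\mathcal R_{uv}$ whenever $e(\gamma)+e(H)\le D$. What remains is a linear combination of products $\chi_\gamma\chi_H$ of three kinds:

1. $\gamma$ is empty, and $H$ is $U$-admissible with a cycle in every component.
2. $\gamma$ is a path from $u$ to $v$, and $H$ is leafless and shares a vertex with $\gamma$.
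3. $\gamma$ is a path from $u$ to $v$, and $H$ is leafless and vertex-disjoint from $\gamma$, with $e(\gamma)+e(H)>D$.

Expand $\mathbb E_Q\mathcal R_{uv}^2$ over pairs of terms, and let $F=\gamma\cup H\cup\gamma'\cup H'$. This graph is $U$-admissible with at most $4D$ edges. Either all its components have cycles, or it has more than $D$ edges.

By (5.1), a pair contributes only if each edge of $F$ occurs at least twice. By (5.2), the contribution is then at most $C^{c(F)+1}(\varrho\lambda^2)^{e(F)}$ in absolute value. Each $F$ arises from at most $2^{4(3c(F)+4)}$ pairs. Lemma 5.2 now gives
$$\mathbb E_Q\mathcal R_{uv}^2=O(n^{-2}).$$

To finish, write
$$\mathbf 1_\Omega L\big(\mathsf C^{ab}_{uv}-\delta_{ab}\Gamma(\lambda_a)_{uv}\big)=\mathcal R_{uv}+\big(L^f\mathbf 1_\Omega-L^f_{\le D}\big)-\delta_{ab}\Gamma(\lambda_a)_{uv}\big(L\mathbf 1_\Omega-L_{\le D}\big).$$
Take the Frobenius norm over $u\ne v$, and then the expectation under $Q$. The first term gives $O(1)$. By orthogonality, $\mathbb E_Q\|\Gamma(\lambda_a)\|_{\rm F}^2=O(n)$. So the other two terms give $o(1)$, by Proposition 4.3 and Cauchy–Schwarz. ∎

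## 6 The norm of the path matrices

In this section we prove Proposition 3.1. We begin with the estimate that produces the iterated logarithms.

**Lemma 6.1.** *Let $Z_{\le j}$ be the number of vertices of depth at most $j$ in a Galton–Watson tree with $\mathrm{Poi}(d_1)$ offspring. There is a constant $C_1$ such that, for all $j\ge0$ and $t\ge1$,*
$$\mathbb P(Z_{\le j}\ge tC_1\bar z_j)\le n^{1-t}.$$
*In particular, $\|Z_{\le j}\|_{L^s}\le C_1\bar z_j(1+s/\log n)$ for $s\ge1$.*

*Proof.* The numbers $\psi_i=\log\mathbb Ee^{\theta Z_{\le i}}$ satisfy $\psi_0=\theta$ and $\psi_{i+1}=\theta+d_1(e^{\psi_i}-1)$. It suffices to find $\theta\ge\log n/(C_1\bar z_j)$ with $\psi_j\le t_0$.

Let $1\le s\le r_*$. If $\theta$ and $\psi_i$ are both at most $t_s/2$, then for large $T$,
$$\psi_{i+1}\le t_s/2+d_1\sqrt{t_{s-1}}\le t_{s-1}/2.\tag{6.1}$$
For $j\le r_*$, take $\theta=t_j/2$ and apply (6.1) $j$ times.

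Now let $j=r_*+j'$. Fix $d_2\in(d_1,\bar d)$ and $x_0\in(0,1)$ with $d_1(e^x-1)\le d_2x$ on $[0,x_0]$. Put $C_2=1+1/(\bar d-d_2)$ and $\theta=x_0\bar d^{-j'}/C_2$. Induction gives $\psi_i\le C_2\theta\bar d^{\,i}$ for $i\le j'$. Thus $\psi_{j'}\le1\le t_{r_*}/2$, and we apply (6.1) another $r_*$ times. ∎

*Proof of Proposition 3.1.* Let $k=2\lfloor(\log n)/10\rfloor$, so that $9^k\le\sqrt n$. We will show that
$$\mathbb E_Q\,\mathrm{tr}\Big(\sum_\ell c_\ell N_\ell\Big)^k\le n\,(Cx^{2r_*}\log n)^k.\tag{6.2}$$
The matrix is symmetric and $k\asymp\log n$ is even, so the proposition then follows from Markov's inequality.

A *tour* from a vertex $o$ is a sequence of $k$ paths, each starting where the previous one ends, that begins and ends at $o$. Let $F$ denote its union. By (5.1), the left side of (6.2) is at most
$$\sum x^{\text{total length}}\varrho^{e(F)},$$
where the sum is over tours in the complete graph that use paths of length at most $D$ and cover every edge of $F$ at least twice.

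*Step 1: separating the skeleton.* Repeatedly delete the leaves of $F$ other than $o$. Call the result the *skeleton* $F_0$; it is the single vertex $o$ when $F$ is a tree. Then $F$ consists of $F_0$ with a rooted tree attached at each vertex.

Fix $y\in(x,1)$ with $d_1x^2<y^2$. Reweight each tour by giving weight $y$ to a step on the skeleton and weight $x$ to any other step. Each skeleton edge is used at least twice, so the old weight is at most $(x/y)^{2e(F_0)}$ times the new one.

Let $\mathcal T$ be $F_0$ with an independent $\mathrm{Poi}(d_1)$ Galton–Watson tree attached at each vertex. Let $\Sigma$ be the total new weight of all tours from $o$ in $\mathcal T$.

Consider a forest rooted at the vertices of $F_0$, with $s$ edges and $\mathsf a$ automorphisms fixing the roots. It has at most $n^s/\mathsf a$ copies in the complete graph, and $d_1^s/\mathsf a$ copies in $\mathcal T$ in expectation. Since $n\varrho\le d_1$, the tours with skeleton $(F_0,o)$ contribute at most
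$$(\varrho x^2/y^2)^{e(F_0)}\,\mathbb E\Sigma.\tag{6.3}$$

*Step 2: counting tours in $\mathcal T$.* Let $g=c(F_0)$. There are at most $9^g$ paths in $F_0$ with a given start and length. This is clear if $g=0$. Otherwise such a path is determined by an exit edge at its start and at each vertex of degree at least $3$. Since $F_0$ has at most one leaf, $\sum_{\deg v\ge3}(\deg v-2)\le2g-1$. As $\deg v\le3^{\deg v-2}$ for these vertices, there are at most $2\cdot3^{2g-1}$ choices.

Let the depth of a vertex be its distance from $F_0$. Let $Z_j(w)$ be the number of descendants of $w$ that lie $j$ generations below it. Fix $\kappa\in(1,2)$ with $\kappa x\sqrt{\bar d}<1$, and put
$$M_j=\sup_w\ \kappa^{-\mathrm{depth}(w)/k}Z_j(w).$$
Choose a constant $C_3\ge1$ with $d_1\kappa^{-C_3}\le1/2$. Bounding the supremum by a sum gives $\mathbb EM_j^{C_3k}\le2n\,\mathbb EZ_{\le j}^{C_3k}$. By Lemma 6.1,
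$$\|M_j\|_{L^k}\le C\bar z_j.\tag{6.4}$$

The $i$th path of a tour takes $a_i$ steps towards the skeleton, then $l_i$ steps along it, and then $b_i$ steps away from it. Any of these numbers may be zero. Fix all of them. The tour then stays at depth at most
$$\sum_i|b_i-a_i|\le h:=\sum_i\big(|a_i-r_*|+|b_i-r_*|\big).$$

Steps towards the skeleton involve no choice. So there are at most $9^{gk}\kappa^h\prod_iM_{b_i}$ such tours. Reversing the tour gives the same bound with $a_i$ in place of $b_i$. Taking the geometric mean of the two bounds and summing over all $(a_i,l_i,b_i)$, we obtain
$$\Sigma\le\Big(\frac{9^g}{1-y}\Big)^k\Big(\sum_{j\ge0}x^j\kappa^{|j-r_*|}M_j^{1/2}\Big)^{2k}.$$

By (3.1) and the choice of $\kappa$, the sequence $x^j\kappa^{|j-r_*|}\bar z_j^{1/2}$ decays geometrically on both sides of $j=r_*$. Minkowski's inequality and (6.4) therefore give
$$\mathbb E\Sigma\le9^{gk}(Cx^{2r_*}\log n)^k.$$

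*Step 3: summing over skeletons.* Insert this in (6.3) and apply Lemma 5.1 with $j=1$. The left side of (6.2) is at most
$$n\,(Cx^{2r_*}\log n)^k\sum_{s\le kD}\Big(\frac{d_1x^2}{y^2}\Big)^s(s+1)^2\sum_{g\ge0}\Big(\frac{9^k(s+1)^4}n\Big)^g.$$
The double sum is bounded, which proves (6.2). ∎

## References

[ALR87] M. Aizenman, J. Lebowitz, D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 1987.

[AS18] E. Abbe, C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.

[BMNN16] J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[BSXY24] C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau. The two point function of the SK model without external field at high temperature. *Probab. Math. Phys.*, 2024.

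[CEJKK18] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, T. Kapetanopoulos. Charting the replica symmetric phase. *Comm. Math. Phys.*, 2018.

[Cho70] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inform. Theory*, 1970.

[CKPZ18] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

[DKMZ11] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[EG24] A. El Alaoui, J. Gaitonde. Bounds on the covariance matrix of the Sherrington–Kirkpatrick model. *Electron. Commun. Probab.*, 2024.

[EKJ20] A. El Alaoui, F. Krzakala, M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 2020.

[FR24] A. Frieze, A. Raut. The maximum degree of the $r$th power of a sparse random graph. Preprint, 2024.

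[Hir21] J. Hirst. Optimal couplings between sparse block models. *Proc. Amer. Math. Soc.*, 2021.

[HLL83] P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks*, 1983.

[HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[LMRW24] K. Liu, S. Mohanty, A. Rajaraman, D. X. Wu. Fast mixing in sparse random Ising models. *FOCS*, 2024.

[Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[MNS18] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

[MSS24] E. Mossel, A. Sly, Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

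## A Short paths and large spheres in sparse random graphs

### A.1 Proof of Lemma 3.2

*Part (a).* The size of a ball of radius $j$ under $Q$ is stochastically dominated by $Z_{\le j}$. Apply Lemma 6.1 with $t=13$, and take a union bound over the vertices and over $j\le n$.

For the other parts we need a density bound. Let $\eta=(\log n)^{-1/2}$. We claim that, with probability $1-n^{-1+o(1)}$,
$$\text{every set of }v\le n^{1-\varepsilon/2}\text{ vertices spans at most }(1+\eta)v\text{ edges}.\tag{A.1}$$
Put $j=\lfloor\eta v\rfloor+1$. The probability that some set of $v$ vertices spans at least $v+j$ edges is at most
$$\Big(\frac{en}v\Big)^v\Big(\frac{edv}{2n}\Big)^{v+j}\le C^v\Big(\frac vn\Big)^j\le\Big(\frac{C^{1/\eta}v}n\Big)^j.$$
Since $C^{1/\eta}=n^{o(1)}$, this is at most $n^{-1+o(1)}$ for $v\le\log n$. For $\log n<v\le n^{1-\varepsilon/2}$, it is at most $n^{-\varepsilon\sqrt{\log n}/3}$. Summing over $v$ proves (A.1).

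*Part (b).* The union of three distinct paths with the same endpoints is connected and has cycle space of dimension at least $2$. So it has more edges than vertices. If the paths have length at most $\ell_0$, this contradicts (A.1), because $3\ell_0\eta<1$.

*Part (c).* Let $F$ be the subgraph induced by the vertices within distance $\ell_0$ of $S$. By (a), it has at most $n^{1-\varepsilon/2}$ vertices.

Consider the bipartite incidence graph between the edges and the vertices of $F$. By (A.1) and the max-flow min-cut theorem, it has a fractional matching in which every edge of $F$ has total weight $1/(1+\eta)$. A fractional matching in a bipartite graph is an average of matchings. Sample one of these matchings, and orient each matched edge away from the vertex it is matched to. Every vertex now has at most one outgoing edge.

A given path of length $\ell\le\ell_0$ is fully oriented with probability at least $1-\ell\eta\ge1/2$. In that case its first $j$ edges point forwards and its last $\ell-j$ edges point backwards, for some $j$, and the two parts meet at a vertex $w$.

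Given the orientation and $j$, the path is determined by its ends. The end farther from $w$ has at most $m$ choices, and it determines $w$. The other end lies in $S$ and within distance $j\wedge(\ell-j)$ of $w$. So there are at most $m\min\{m,C\bar z_{j\wedge(\ell-j)}\}$ such paths. Sum over $j$ and average over the orientation. ∎

### A.2 Proof of Lemma 3.3

By contiguity we may work under $Q$. Choose $\delta>0$ with $y':=(1+2\delta)(x+\delta)<y$. Set
$$s_j=\lceil t_0/t_j^{1+\delta}\rceil\quad(0\le j<r),\qquad s_r=\lceil xz_r\rceil.$$
Then $s_0=1$ and $s_j\le t_0$ for all $j$. For $j\ge1$ we also have $\log(s_j/s_{j-1})\le(1+\delta)t_j$.

We make $\lfloor n/(\log n)^2\rfloor$ attempts to grow a tree with $s_j$ vertices at level $j$. An attempt starts from an unused root, which is marked as used. At step $j$ it exposes all pairs between level $j-1$ and $\lceil n/2\rceil$ unused vertices. If at least $s_j$ neighbors are found, then $s_j$ of them form level $j$ and are marked as used. Otherwise the attempt fails. Only $o(n)$ vertices are ever used, and no pair is exposed twice.

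Given the past, the number of neighbors found at step $j$ is binomial with mean $\nu\in[ds_{j-1}/4,\,ds_{j-1}]$. It is at least $s_j$ with probability at least $(\nu/s_j)^{s_j}e^{-2\nu}$. For large $T$, an attempt therefore succeeds with conditional probability at least
$$\exp\Big(-C-(1+2\delta)\sum_{j=1}^rs_jt_j\Big).$$
Also, for large $T$,
$$\sum_{j=1}^{r-1}s_jt_j\le2t_0\sum_{j=1}^{r-1}t_j^{-\delta}\le\delta t_0,\qquad s_rt_r\le xt_0+t_1.$$
So the success probability is at least $n^{-y'-o(1)}$. With high probability, at least $n^{1-y'-o(1)}$ attempts succeed.

The expected number of cycles of length at most $2\ell_0$ is at most $n^{o(1)}$. By Lemma 3.2(a), with high probability only $n^{o(1)}$ vertices lie within distance $\ell_0$ of such a cycle. Discard the roots among them. No vertex is joined to a remaining root by two paths of length at most $\ell_0$. In particular, level $r$ of its tree lies at distance exactly $r$ from it.

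Finally, balls of radius $3\ell_0$ have $n^{o(1)}$ vertices. A greedy choice therefore retains $n^{1-y'-o(1)}\ge n^{1-y}$ roots at mutual distances greater than $3\ell_0$. ∎
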